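\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cE{{\mathcal E}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.} }

\begin{document}

\title{\bf Skorokhod Embedding at a Fixed Time by a Time-Independent Speed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which laws a diffusion on $\R^d$ can reach at a prescribed time when its speed depends only on position and is not subject to bounds. We assume a locally elliptic generator, with locally $C^{1,\gamma}$ diffusion matrix and locally H\"older drift, and initial and final laws that charge no polar set. This covers all densities, and all laws when $d=1$. For every stopping time with locally finite occupation measure, a time-homogeneous time change reproduces its final law and its occupation measure exactly, at a deterministic time. For Brownian motion in $d\ge3$, a smooth positive scalar diffusivity carrying a bounded density to a smooth positive one exists if and only if the Newtonian potential decreases strictly at every point. We also prove a time-homogeneous Strassen theorem for locally bounded densities in strict convex order, the second being positive almost everywhere. The main tool is a Harnack inequality with remainder whose constants do not depend on the speed.
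\end{abstract}

\section{Introduction}

A substance supplied at a constant rate creates, at equilibrium, an environment that does not change in time. Ani\c{t}a and Di Persio \cite{AD} use such an environment to displace a diffusing population. Their drift and diffusion matrix depend on the concentration $\eta=(I-\Delta)^{-1}u$, and they obtain an optimal infusion $u$ and a Pontryagin principle. Their problem raises a question of controllability: which displacements can a time-independent field produce, and how much is lost in comparison with controls that depend on time and on the past? We answer it when the field regulates the speed of the motion and its size is unconstrained. Under the hypotheses below, nothing is lost.
\vspace{3mm}

Let $T>0$ and let $\mu,\nu$ be probability measures on $\R^d$. We study the problem
$$\mbox{Find a time-independent }\eta\ge0\mbox{ such that }\rho(T)=\nu,\leqno({\bf P})$$
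where
\begin{equation}\label{FP}
\frac{\partial\rho}{\partial t}=-\nabla\cdot(\eta\,b\,\rho)+\frac12\frac{\partial^2}{\partial x_i\partial x_j}(\eta\,q_{ij}\,\rho),\qquad \rho(0)=\mu .
\end{equation}
Our standing hypotheses are these.
\begin{itemize}
\item[\bf (H1)] For some $\gamma\in(0,1)$, $b\in C^{\gamma}_{loc}(\R^d;\R^d)$ and $q\in C^{1,\gamma}_{loc}(\R^d;\R^{d\times d})$, with $q(x)$ symmetric and positive definite for every $x$.
\item[\bf (H2)] Neither $\mu$ nor $\nu$ charges a set that is polar for Brownian motion.
\end{itemize}
Hypothesis (H2) holds if $\mu$ and $\nu$ have densities, which we then call $\rho_0$ and $\rho_1$. It is no restriction if $d=1$.

Let $Y$ be the diffusion generated by $L=\frac12q_{ij}\partial_{ij}+b_i\partial_i$, with $Y_0\sim\mu$ and explosion time $\zeta$. We call a possibly randomised stopping time $\tau$ \emph{admissible} if $\tau<\zeta$ a.s.\ and its occupation measure
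$$\Gamma_\tau(E)=\E\int_0^\tau\one_E(Y_s)\,ds$$
is finite on compact sets. The last condition is automatic when $Y$ is transient. The stochastic counterpart of $(P)$ is the Skorokhod problem
$$\mbox{Find an admissible }\tau\mbox{ such that }Y_\tau\sim\nu.\leqno({\bf P_S})$$
An adapted speed $\eta_t\geq0$ corresponds to $\tau=\int_0^T\eta_t\,dt$. Thus $(P_S)$ allows controls that depend on time and on the whole past.

A time-independent speed corresponds to a very special stopping time. With $h=1/\eta$, put
\begin{equation}\label{clock}
A^h_s=\int_0^sh(Y_r)\,d\Lambda_r,\qquad \theta^h_t=\inf\{s<\zeta;\ A^h_s>t\},\qquad X^h_t=Y_{\theta^h_t},
\end{equation}
where $\inf\emptyset=\zeta$. When $\nu$ has a density, $\Lambda_r=r$. In general $\Lambda$ is a continuous additive functional, fixed in Section 2, that also sees the singular part of $\nu$. By a \emph{solution of $(P)$} we mean a Borel function $h:\R^d\to[0,\infty]$ such that $\theta^h_T<\zeta$ a.s.\ and $X_T^h\sim\nu$.

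We prove three results.
\begin{itemize}
\item Under (H1)--(H2), problem $(P)$ is solvable if and only if $(P_S)$ is, and the occupation measure can be preserved (Theorem \ref{main}). If $\nu$ has an a.e.\ positive density, $X^h$ solves an autonomous stochastic differential equation whose laws satisfy \eqref{FP}.
\item Let $L=\frac12\Delta$ and $d\ge3$, with $\rho_0$ bounded and $\rho_1$ smooth and positive. Then $(P)$ has a smooth positive solution if and only if the Newtonian potential of $\rho_0-\rho_1$ is everywhere positive (Corollary \ref{smoothcor}).
\item Two locally bounded densities with finite first moments, in the strict convex order (H4) and with $\rho_1>0$ a.e., are joined in time $T$ by a time-homogeneous martingale diffusion with Borel coefficients (Theorem \ref{strassen}).
\end{itemize}

Rost \cite{Rost} characterised the solvability of $(P_S)$ for transient processes. The closest work on $(P)$ is one-dimensional and starts from a point. Monroe \cite{Monroe} embedded laws in symmetric stable processes by additive functionals. Ekstr\"om, Hobson, Janson and Tysk \cite{EHJT} showed that each integrable law on $\R$ is the time-one law of a generalised martingale diffusion; see also \cite{Noble}. At an independent exponential time the speed is explicit \cite{BLJ}, \cite{CHO}. Gy\"ongy \cite{Gyongy} matches marginals at fixed times with time-dependent coefficients. Transport by autonomous vector fields, without noise, is studied in \cite{DNFR}.

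As in \cite{EHJT}, we solve approximate problems by a topological argument and pass to the limit. On the line, local times make $\theta_T^h$ continuous under weak convergence of the speed measure. This fails for $d\ge2$, because the process can spend a macroscopic time in traps that vanish in the limit. We show that such traps would still be occupied at the single time $T$, where the law is known. The estimate that does this, Theorem \ref{harnack}, is a quantitative form of an argument on strict positivity of holomorphic semigroups due to Kishimoto, Majewski and Robinson \cite{KR}, \cite{MR}.
\vspace{3mm}

Section 2 contains the estimates that are uniform in the speed. Section 3 proves existence, Section 4 regularity, and Section 5 the martingale theorem. Section 6 discusses the scope of the results, and the Appendix collects standard potential theory.
\vspace{3mm}

\noindent{\bf Notations.} Repeated coordinate indices are summed. We write $B_R=\{|x|<R\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The exit time of $Y$ from $B_R$ is $\zeta_R$, so $\zeta_R\uparrow\zeta$. For a measure $\xi$, $\P_\xi=\int\P_x\,\xi(dx)$, and $\P=\P_\mu$. For $d\ge3$, $N$ is the Green kernel of $\frac12\Delta$, and for $d=2$, $N(x)=\log^+(1/|x|)$. Constants $C$ may change from line to line.

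\section{Properties of the time-changed semigroups}

Fix a positive solution $\pi\in C^{1,\gamma}_{loc}$ of $L^*\pi=0$ on $\R^d$, not necessarily integrable (see \cite[Chapter 2]{BKRS}). The field $\beta_i=\pi b_i-\frac12\partial_j(\pi q_{ij})$ is locally bounded and divergence free. Hence
$$\cE(v,\phi)=-\int\phi\,Lv\,\pi\,dx=\int\Big(\frac12\pi\,q\nabla v\cdot\nabla\phi-\phi\,\beta\cdot\nabla v\Big)dx$$
defines a bounded coercive form on each $H^1_0(B_R)$.

By Proposition \ref{kato} there is a Kato measure $\kappa\ge\pi\,dx$ with $\nu\ll\kappa$. Let $\Lambda$ be its additive functional. If $\nu$ has a density, we take $\kappa=\pi\,dx$, so that $\Lambda_s=s$. We define $A^f$ by \eqref{clock} for bounded signed $f$ too, and set
$$G_Rf(x)=\E_xA^f_{\zeta_R}.$$
The properties of $\Lambda$ and $G_R$ that we use are listed in Proposition \ref{facts}.

\begin{lemma}\label{AF}
(i) If $f_n\to f$ weakly$^*$ in $L^\infty(\kappa)$, then $\sup_{s\le\zeta_R}|A^{f_n}_s-A^f_s|\to0$ in $L^2(\P_x)$, uniformly in $x$.

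(ii) Let $\ell<R$ and suppose that $G_R(h\wedge1)\ge c>0$ on $\overline{B_\ell}$. Then
$$\sup_x\E_x\Big(\int_0^{\theta_T^h}\one_{B_\ell}(Y_s)\,ds\Big)^2\le C,$$
where $C$ depends on $h$ only through $c$.
\end{lemma}

\begin{proof}
(i) We may take $f=0$. Then $v_n=G_Rf_n\to0$ uniformly, and so $\E_x(A^{f_n}_{\zeta_R})^2=2G_R(f_nv_n)(x)\to0$ uniformly. Apply Doob's inequality to the martingale $A^{f_n}_{s\wedge\zeta_R}+v_n(Y_{s\wedge\zeta_R})$.

(ii) Write $A=A^{h\wedge1}$. For $x\in\overline{B_\ell}$ we have $\E_xA_{\zeta_R}\ge c$ and $\E_xA_{\zeta_R}^2\le2\|G_R1\|_\infty^2$. The Paley--Zygmund inequality gives $\E_xe^{-A_{\zeta_R}}\le1-c'$ with $c'>0$. Put $Z_j=\int_0^{\zeta\wedge j}e^{-A_s}\one_{B_\ell}(Y_s)ds$ and $z_j=\sup_x\E_xZ_j$. The strong Markov property yields
$$z_j\le\sup_x\E_x\zeta_R+(1-c')z_j,\qquad \E_xZ_j^2\le2z_j^2 .$$
The integral in the statement is at most $e^T\lim_jZ_j$.
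\end{proof}

Call $h$ \emph{tame} if $h$ and $1/h$ are bounded. For the rest of the section fix $R$ and a Kato measure $\xi$ with compact support in $B_R$ and mass at most one. For tame $h$, let $m=h\kappa$ on $B_R$, and let $\|\cdot\|_m$ be the norm of $L^2(m)$. Let $P_t$ be the semigroup on $L^2(m)$ associated with $(\cE,H^1_0(B_R))$, and $\hat P_t$ its adjoint.

\begin{lemma}\label{unif}
There are $\alpha\in(0,\pi/2)$ and $C$, independent of the tame function $h$, such that the following hold.

(i) $P_t$ and $\hat P_t$ are sub-Markovian and extend to holomorphic contraction semigroups on $\{|\arg z|<\alpha\}$.

(ii) For $t>0$, $\P_\xi(X^h_t\in dx,\ \theta^h_t<\zeta_R)=w(t,x)\,m(dx)$, where
$$w(t+s)=\hat P_sw(t),\qquad\|w(t)\|_m\le Ct^{-1/2},\qquad\|w(t)\|_{H^1_0}\le Ct^{-1}.$$

(iii) $\E_\xi[\theta^h_{t_2}\wedge\zeta_R-\theta^h_{t_1}\wedge\zeta_R]\le C\log(t_2/t_1)$ for $0<t_1<t_2$.
\end{lemma}

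\begin{proof}
The numerical range of $\cE$ lies in a sector determined by its continuity and coercivity constants, which do not involve $m$. Also $\cE(v^+,v^-)=0$ and $\cE(v\wedge1,(v-1)^+)=0$. The same holds for the transposed form, in which $\beta$ is replaced by $-\beta$. This gives (i); see \cite[Chapters 1 and 2]{Ouhabaz}. By Cauchy's estimate,
\begin{equation}\label{H1est}
\|P_tf\|^2_{H^1_0}\le C\cE(P_tf,P_tf)=-C(\partial_tP_tf,P_tf)_m\le Ct^{-1}\|f\|_m^2,
\end{equation}
and likewise for $\hat P_t$. Since $\xi\in H^{-1}(B_R)$, the formula $(w(t),f)_m=\int P_tf\,d\xi$ defines $w(t)\in L^2(m)$. The three relations in (ii) follow from \eqref{H1est} and the semigroup law.

To identify the law, take $f\in C_c(B_R)$ and $\lambda>0$, and let
$$v(x)=\int_0^\infty e^{-\lambda t}\,\E_x[f(X^h_t);\theta_t^h<\zeta_R]\,dt.$$
The Markov property gives $v=G_R(h(f-\lambda v))$. So $v\in H^1_0$ and $\cE(v,\phi)+\lambda(v,\phi)_m=(f,\phi)_m$ for all $\phi\in H_0^1$, that is, $v=\int_0^\infty e^{-\lambda t}P_tf\,dt$. Integrating against $\xi$ and inverting the Laplace transform proves (ii). Taking for $\xi$ measures with bounded $m$-density, we also see that $P_t$ agrees $m$-a.e.\ with the transition kernel of $X^h$ killed on leaving $B_R$.

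Finally, $ds\le d\Lambda_s=dA_s^h/h(Y_s)$. Hence the left-hand side of (iii) is at most $\int_{t_1}^{t_2}\int w(t)\,d\kappa\,dt$, and (ii) applies.
\end{proof}

The constant in the usual parabolic Harnack inequality depends on upper and lower bounds for $h$. At the price of a small remainder, this dependence can be removed.

\begin{theorem}\label{harnack} (Harnack inequality with remainder)
Let $\alpha\in(0,\pi/2)$, $0<t_1<t_2$ and $\delta>0$. There is $C=C(\alpha,t_1,t_2,\delta)$ with the following property. Let $Q_t$ be a positivity preserving semigroup on a space $L^2(m)$ that extends to a holomorphic contraction semigroup on $\{|\arg z|<\alpha\}$. For every $0\le f\in L^2(m)$ there is $e\ge0$ with $\|e\|_m\le\delta\|f\|_m$ and
$$Q_tf\le C\,Q_sf+e\qquad\mbox{for all }s,t\in[t_1,t_2].$$
\end{theorem}

\begin{proof}
Put $c=t_1/3$ and $J_0=[c,t_2]$. Fix a connected open set $O\supset J_0$ with compact closure in the sector. Given $\ell\in(0,c]$, there is $C_\ell$ such that
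\begin{equation}\label{scalar}
\sup_{J_0}|F|\le C_\ell\sup_J|F|+\ell\,\|F\|_{L^2(O)}
\end{equation}
for all holomorphic $F$ on $O$ and all intervals $J\subset J_0$ of length $\ell$. Otherwise Montel's theorem would give a nonzero holomorphic function vanishing on an interval.

For $\psi\in L^2(m)$, local power series expansions give a version of $Q_z\psi(x)$ that is holomorphic in $z$ for a.e.\ $x$. Put $\psi^\sharp(x)=\|z\mapsto Q_z\psi(x)\|_{L^2(O)}$. Then
$$\|\psi^\sharp\|_m\le|O|^{1/2}\|\psi\|_m,\qquad\sup_{t\in J_0}|Q_t\psi|\le C_0\psi^\sharp,$$
where $C_0$ depends only on $O$ and $J_0$. Define
$$r=\int_c^{c+\ell}|\partial_tQ_tf|\,dt,\qquad g=(Q_cf-r)^+ .$$
Cauchy's estimate gives $\|r\|_m\le C(\alpha,c)\,\ell\,\|f\|_m$. Moreover $Q_cf\le g+r$, and $0\le g\le Q_tf$ for every $t\in[c,c+\ell]$.

Let $s,t\in[t_1,t_2]$ and $J=[s-c-\ell,s-c]\subset J_0$. For $z\in J$, positivity gives $0\le Q_zg\le Q_zQ_{s-z}f=Q_sf$. Applying \eqref{scalar} to $F(z)=Q_zg(x)$, we obtain
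$$Q_tf\le Q_{t-c}g+Q_{t-c}r\le C_\ell\,Q_sf+\ell g^\sharp+C_0r^\sharp .$$
The function $e=\ell g^\sharp+C_0r^\sharp$ has norm at most $C(\alpha,t_1,t_2)\,\ell\,\|f\|_m$. It suffices to take $\ell$ small.
\end{proof}

We can now bound the probability of visiting a trap in terms of the law at time $T$ alone.

\begin{lemma}\label{trap}
For $0<t<T$ and $\delta>0$ there is $C$ such that, for all tame $h$ and all $k,k_0,\lambda>0$,
\begin{align*}
&\P_\xi\big(h(X^h_t)>k,\ h(X^h_T)\le k_0,\ \theta^h_T<\zeta_R\big)\\
&\qquad\le\lambda k_0\,\kappa(B_R)+\frac{\delta}{\sqrt\lambda}+C\sup_{\kappa(E)\le1/(\lambda k)}\P_\xi(X^h_T\in E,\ \theta_T^h<\zeta_R).
\end{align*}
\end{lemma}

\begin{proof}
With $F=\{h\le k_0\}\cap B_R$, the probability equals $\int_{\{h>k\}}w(t)\,P_{T-t}\one_F\,dm$. Since $\hat P_{T-t}1\le1$, the region $\{w(t)<\lambda\}$ contributes at most $\lambda\,m(F)\le\lambda k_0\kappa(B_R)$.

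Let $E=\{h>k,\ w(t)\ge\lambda\}$. From $\int w(t)\,dm\le1$ we get $m(E)\le1/\lambda$ and $\kappa(E)\le1/(\lambda k)$. Theorem \ref{harnack}, applied to $\hat P$, $f=w(t/2)$ and the interval $[t/2,T]$, gives $w(t)\le Cw(T)+e$ with $\|e\|_m\le\delta$. By Lemma \ref{unif}, $C$ does not depend on $h$. Integrate this inequality over $E$.
\end{proof}

\section{Existence of a time-independent control}

\begin{theorem}\label{main}
Assume (H1)--(H2) and let $T>0$. For every solution $\tau$ of $(P_S)$ there is a solution $h$ of $(P)$, positive $\nu$-a.e., such that
$$\Gamma_{\theta^h_T}=\Gamma_\tau .$$
Conversely, if $h$ solves $(P)$, then $\theta_T^h$ solves $(P_S)$.
\end{theorem}

We first reach the target approximately. By Proposition \ref{kato} there are increasing compact sets $F_n\subset B_n$ such that $\xi_n=\mu|_{F_n}$ is a Kato measure and $\mu(F_n)\to1$. Given $\tau$, put
\begin{align*}
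\nu_n(E)&=\P(Y_\tau\in E,\ \tau<\zeta_n,\ Y_0\in F_n),\\
\Gamma_n(E)&=\E\Big[\one_{F_n}(Y_0)\int_0^{\tau\wedge\zeta_n}\one_E(Y_s)\,ds\Big].
\end{align*}
Then $\nu_n\uparrow\nu$ and $\Gamma_n\uparrow\Gamma_\tau$.

\begin{proposition}\label{approx}
Fix $n$, take $R=n$ and $\xi=\xi_n$ in Lemma \ref{unif}, and write $\nu_n=g\kappa$. For each $\eps>0$ there is a tame $h$ such that
\begin{equation}\label{fixed}
h=\eps+\frac{g\wedge\eps^{-1}}{w(T)+\eps}\qquad\kappa\mbox{-a.e.\ in }B_n .
\end{equation}
As $\eps\to0$, the measure $w(T)m$ tends to $\nu_n$, and the occupation measure of $\theta^h_T\wedge\zeta_n$ under $\P_{\xi_n}$ tends to $\Gamma_n$, both in total variation.
\end{proposition}

\begin{proof}
Set $h=1$ outside $B_n$. The right-hand side of \eqref{fixed} maps the closed convex set $\{\eps\le h\le\eps+\eps^{-2}\}\subset L^2(B_n,\kappa)$ into itself. Its image is precompact, because $w(T)$ is bounded in $H^1_0$.

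To check continuity, let $h_j\to h$ in this set. By Lemma \ref{AF}(i) and the strict monotonicity of $A^h$, we have $\theta_T^{h_j}\wedge\zeta_n\to\theta^h_T\wedge\zeta_n$ in probability. Hence $w_j(T)h_j\kappa\to w(T)h\kappa$ vaguely in $B_n$. So the only limit point of $w_j(T)$ in $L^2(\kappa)$ is $w(T)$. Schauder's theorem now gives \eqref{fixed}.

Write $w=w(T)$, $f=h-\eps$ and $v=G_nf\ge0$. Equation \eqref{fixed} reads
\begin{equation}\label{defect}
hw=g\wedge\eps^{-1}-\eps f+\eps w .
\end{equation}
The strong Markov property at $\tau$ gives $\int v\,d\xi_n\ge\int v\,d\nu_n$. At $\theta_T^h$ it gives
\begin{align*}
T\ge\E_{\xi_n}A^f_{\theta^h_T\wedge\zeta_n}&=\int v\,d\xi_n-\int v\,hw\,d\kappa\\
&\ge\eps\int vf\,d\kappa-\eps\int vw\,d\kappa\ \ge\ \eps\,\cE(v,v)-C\eps\|v\|_{H^1_0}.
\end{align*}
Therefore $\eps\|v\|_{H^1_0}\to0$, and $\int\eps f\phi\,d\kappa=\eps\,\cE(v,\phi)\to0$ for $\phi\in C_c^\infty(B_n)$. As $0\le\eps f\le g\in L^1(\kappa)$, it follows that $\eps f\to0$ in $L^1(B_n,\kappa)$. Now \eqref{defect} shows that $hw\to g$ in $L^1(B_n,\kappa)$.

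For $|\phi|\le1$, the integrals of $\phi$ against the two occupation measures differ by $\int(\E_x\int_0^{\zeta_n}\phi(Y_s)ds)\,(g-hw)\,d\kappa$. This tends to zero uniformly in $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $h$ solves $(P)$, it is not zero $\kappa$-a.e. Then $G_R(h\wedge1)>0$ in $B_R$ for large $R$, and Lemma \ref{AF}(ii) shows that $\theta_T^h$ is admissible. This proves the converse.

For the direct statement, take $h_n$ from Proposition \ref{approx}, with $\eps_n\le1/n$ so small that both errors are at most $1/n$. Write $\theta^n=\theta_T^{h_n}$ and $X^n=X^{h_n}$. The law of $X_T^n$ on $\{\theta^n<\zeta_n\}$ has mass at most one and dominates a measure within $1/n$ of $\nu_n$. Hence
\begin{equation}\label{TV}
\P(\theta^n<\zeta_n)\to1,\qquad\sup_E|\P(X^n_T\in E)-\nu(E)|\to0 .
\end{equation}

\step{1} We show that
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_{n\to\infty}\P(\theta^n\ge\zeta_R)=0 .
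\end{equation}
If $Y$ is transient, \eqref{TV} bounds the upper limit by
$$\nu(\R^d\setminus B_\ell)+\P(Y\mbox{ visits }B_\ell\mbox{ during }[\zeta_R,\zeta)).$$
If $Y$ is recurrent, Markov's inequality bounds it by
$$\ell^{-1}\Gamma_\tau(B_1)+\P\Big(\int_0^{\zeta_R}\one_{B_1}(Y_s)\,ds\le\ell\Big).$$
In both cases let $R\to\infty$ and then $\ell\to\infty$.

\step{2} We define $h$. Along a subsequence, for every integer $k\geq1$,
$$h_n\wedge k\to h^{(k)},\qquad\one_{\{h_n>k\}}\to p_k\qquad\mbox{weakly$^*$ in }L^\infty(\kappa).$$
Choose Borel versions with $h^{(k)}$ nondecreasing in $k$, and put $h=\sup_kh^{(k)}$ and $\theta_t=\theta_t^h$. Note that $kp_k\le h^{(k)}\le h$ $\kappa$-a.e. Let
$$I=\{x;\ \P_x(A^h_s=\infty\mbox{ for all }s\in(0,\zeta))=1\}.$$
By Proposition \ref{facts}(iv), $\kappa(\{h=\infty\}\setminus I)=0$. Therefore
\begin{equation}\label{pk}
\lim_{k\to\infty}\int_{\R^d\setminus I}p_k\,d\nu=0 .
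\end{equation}
In Steps 3 to 5 we fix $\xi=\xi_j$ and $R\ge j$, and prove that
\begin{equation}\label{conv}
\theta^n\wedge\zeta_R\to\theta_T\wedge\zeta_R\quad\mbox{in }\P_\xi\mbox{-measure}.
\end{equation}

\step{3} Let $\delta>0$. On $\{\theta_T+\delta<\zeta_R\}$ we have $A^{h^{(k)}}_{\theta_T+\delta}>T$ for all large $k$. Since $A^{h_n}\ge A^{h_n\wedge k}$, Lemma \ref{AF}(i) gives
$$\P_\xi(\theta^n\wedge\zeta_R>\theta_T\wedge\zeta_R+\delta)\to0 .$$

\step{4} Let $0<T'<T$ and $\Omega_n=\{\theta^n<\theta_{T'}\wedge\zeta_R\}$. We claim that $\P_\xi(\Omega_n)\to0$.

On $\Omega_n$ the functional $A^h$ stays finite for a while after $\theta^n$. By the strong Markov property, $X^n_T\notin I$ a.s.\ on $\Omega_n$. So \eqref{TV} gives, for each $k_0$,
\begin{equation}\label{large}
\limsup_n\P_\xi\big(\Omega_n\cap\{h_n(X_T^n)>k_0\}\big)\le\int_{\R^d\setminus I}p_{k_0}\,d\nu .
\end{equation}
On $\Omega_n$ we also have $A^{h^{(k)}}_{\theta^n}\le T'$ and
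$$T=A^{h_n}_{\theta^n}\le A^{h_n\wedge k}_{\theta^n}+\int_0^T\one_{\{h_n(X_t^n)>k\}}\,dt .$$
By Lemma \ref{AF}(i), the last integral is at least $(T-T')/2$ on $\Omega_n$, outside a set whose probability tends to zero. Let $\Pi_{n,k}(t)$ be the probability estimated in Lemma \ref{trap}, with $h_n$ in place of $h$. Then
$$\limsup_n\P_\xi\big(\Omega_n\cap\{h_n(X_T^n)\le k_0\}\big)\le\frac2{T-T'}\int_0^T\limsup_n\Pi_{n,k}(t)\,dt .$$
Lemma \ref{trap} and \eqref{TV} give
$$\limsup_n\Pi_{n,k}(t)\le\lambda k_0\kappa(B_R)+\frac\delta{\sqrt\lambda}+C_{t,\delta}\sup_{\kappa(E)\le1/(\lambda k)}\nu(E).$$
Since $\nu\ll\kappa$, the supremum tends to zero as $k\to\infty$. Letting next $\delta\to0$ and then $\lambda\to0$, we get $\lim_k\limsup_n\Pi_{n,k}(t)=0$ for each $t\in(0,T)$. By dominated convergence, $\P_\xi(\Omega_n\cap\{h_n(X_T^n)\le k_0\})\to0$. The claim follows from \eqref{large} and \eqref{pk}.

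\step{5} The functions $\tilde h_i=(h\wedge i)\vee i^{-1}$ are tame, and $A^{\tilde h_i}_s\to A^h_s$ for every $s<\zeta$. For $T'<T<T''$ this implies $\limsup_i\theta^{\tilde h_i}_{T'}\le\theta_{T'}$ and $\liminf_i\theta^{\tilde h_i}_{T''}\ge\theta_T$. By Lemma \ref{unif}(iii) and Fatou's lemma,
$$\E_\xi[\theta_T\wedge\zeta_R-\theta_{T'}\wedge\zeta_R]\le C\log(T''/T').$$
Letting $T',T''\to T$ and using Steps 3 and 4, we obtain \eqref{conv}.

As $j$ and $R$ are arbitrarily large, \eqref{conv} and \eqref{tight} show that $\theta_T<\zeta$ a.s.\ and that $\theta^n\to\theta_T$ in $\P$-probability. Thus $X_T^n\to X_T^h$ in probability, and $X^h_T\sim\nu$ by \eqref{TV}.

\step{6} Let $E=\{h^{(1)}=0\}$. On $E$ we have $p_1=0$, and $h_n\wedge1\to0$ in $L^2(E\cap B_R,\kappa)$. Let $w_n$ be given by Lemma \ref{unif} for $h_n$, $\xi=\xi_j$ and $R\geq j$. Since $w_n(T)$ is bounded in $L^2(B_R,\kappa)$,
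$$\P_\xi(X^n_T\in E,\theta^n<\zeta_R)\le\int_Ew_n(T)(h_n\wedge1)\,d\kappa+\nu(E\cap\{h_n>1\})+o(1)\to0 .$$
By \eqref{TV} and \eqref{tight}, $\nu(E)=0$. So $h\ge h^{(1)}>0$ $\nu$-a.e.

In particular, for large $R$ the uniform limit $G_Rh^{(1)}$ of $G_R(h_n\wedge1)$ is positive in $B_R$. For $\phi\in C_c(\R^d)$, Lemma \ref{AF}(ii) then shows that the variables $\one_{F_n}(Y_0)\int_0^{\theta^n\wedge\zeta_n}\phi(Y_s)ds$ are bounded in $L^2(\P)$. They converge in probability to $\int_0^{\theta_T}\phi(Y_s)ds$, and their means converge to $\int\phi\,d\Gamma_\tau$. Hence $\Gamma_{\theta_T}=\Gamma_\tau$.
\end{proof}

\begin{corollary}\label{SDEcor}
In Theorem \ref{main}, suppose that $\nu$ has an a.e.\ positive density. Then $h$ can be chosen so that $\eta=1/h$ takes values in $[0,\infty)$ and $X=X^h$ is a continuous weak solution on $[0,T]$ of
\begin{equation}\label{SDE}
dX_t=(\eta b)(X_t)\,dt+(\eta q)^{1/2}(X_t)\,dW_t,\qquad X_0\sim\mu,\quad X_T\sim\nu .
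\end{equation}
Its laws solve \eqref{FP} in the sense of distributions.
\end{corollary}

\begin{proof}
Here $\Lambda_s=s$ and $h>0$ a.e. Let $S=\inf\{s<\zeta;\,A^h_s=\infty\}$. Redefine $h=1$ on $\{h=0\}$, and then $h=\infty$ on $I$. This leaves $A^h$ unchanged: $Y$ spends no time in a null set and, by the Markov property, no time in $I$ before $S$.

On $[0,S)$ the functional $A^h$ is continuous and strictly increasing. A change of variables gives $\theta_t=\int_0^t\eta(X_s)ds$ for $t<A^h_S$. If $A^h_S\le T$, the strong Markov property gives $Y_S\in I$. Then $\eta(Y_S)=0$, and the identity holds up to $T$. By optional sampling, $\phi(X_t)-\int_0^t(\eta L\phi)(X_s)ds$ is a local martingale for $\phi\in C_c^\infty$, which is equivalent to \eqref{SDE}. It is a martingale because $\Gamma_{\theta_T}$ is locally finite. Taking expectations gives \eqref{FP}.
\end{proof}

\begin{corollary}\label{BM}
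Let $L=\frac12\Delta$.

(i) If $d\ge3$ and (H2) holds, then $(P)$ is solvable if and only if $N*\nu\le N*\mu$.

(ii) If $d=1$ and $\mu,\nu$ are integrable laws in convex order, then $(P)$ has a solution for which $(Y_{s\wedge\theta_T^h})_{s\ge0}$ is a uniformly integrable martingale.
\end{corollary}

\begin{proof}
(i) By \cite{Rost}, the inequality is equivalent to the solvability of $(P_S)$.

(ii) There is a uniformly integrable embedding $\tau$, and $\Gamma_\tau$ has density $\int|x-y|\,(\nu-\mu)(dy)$; see \cite{Obloj}. Choose a smooth convex $\phi_0\ge0$ of superlinear growth with $\int\phi_0\,d\nu<\infty$. For every stopping time $S\le\theta_T^h\wedge\zeta_R$,
$$\E\phi_0(Y_S)\le\int\phi_0\,d\mu+\int L\phi_0\,d\Gamma_\tau=\int\phi_0\,d\nu .$$
This gives uniform integrability.
\end{proof}

For a Dirac mass $\mu$, part (ii) recovers the existence theorem of \cite{EHJT}. As in that paper, $X^h$ may leave $Y_0$ instantly when $\nu$ does not have full support.

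\section{Regularity of the control}

In this section we assume the following.
\begin{itemize}
\item[\bf (H3)] $L=\frac12\Delta$, $\rho_0$ is bounded, and $\rho_1$ is smooth and positive. Moreover, $(P_S)$ has a solution $\tau$ with $\int\rho_0\,d\Gamma_\tau<\infty$.
\end{itemize}
Since $\frac12\Delta\Gamma_\tau=\rho_1-\rho_0$, the measure $\Gamma_\tau$ has a continuous density $U$.

\begin{theorem}\label{smooth}
Under (H3), the control $\eta$ of Corollary \ref{SDEcor} can be chosen smooth and positive on the open set $\{U>0\}$.
\end{theorem}

\begin{proof}
Take $\pi=1$, and keep $h_n$ and $h$ from the proof of Theorem \ref{main}. Now let $w_n$ and $P_t$ refer to $h_n$, $R=n$ and $\xi_n=\rho_{0,n}dx$. The semigroup is self-adjoint on $L^2(m_n)$, where $m_n=h_ndx$, and $w_n(t)=P_t(\rho_{0,n}/h_n)$. Put $V_n(t)=\int_0^tw_n(s)ds$, so that
\begin{equation}\label{Veq}
\tfrac12\Delta V_n(t)=h_nw_n(t)-\rho_{0,n}\quad\mbox{in }B_n .
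\end{equation}

\step{1} The function $V_n(T)$ is the occupation density in Proposition \ref{approx}. Hence $V_n(T)\to U$ in $L^1_{loc}$ and $\int V_n(T)\rho_0\,dx\le C$. Since $h_n\ge\eps_n$, we have $\eps_nw_n\le\|\rho_0\|_\infty$. Then \eqref{defect} gives $h_nw_n(T)\le\rho_1+\|\rho_0\|_\infty$. By \eqref{Veq} and elliptic estimates, $V_n(T)\to U$ locally uniformly.

By self-adjointness, $\|w_n(t)\|^2_{m_n}=\int w_n(2t)\rho_{0,n}dx$. This is nonincreasing in $t$, and its integral over $(0,T/2)$ is bounded. So $\|w_n(t)\|_{m_n}^2\le C/t$ for $t\le T$.

Fix $r$. Since $h^{(1)}>0$ a.e., $\int_{B_r}(h_n\wedge1)dx$ is bounded below for large $n$. Poincar\'e's inequality gives $\|v\|_{L^2(B_r)}\le C(\|\nabla v\|_{L^2}+\|v\|_{m_n})$. The spectral theorem then yields, uniformly in large $n$,
\begin{equation}\label{loc}
\|\partial_t^kP_tf\|_{H^1(B_r)}\le C_{r,t,k}\|f\|_{m_n}.
\end{equation}

\step{2} We claim that for every $\delta>0$ there is $C_\delta$ such that, for large $n$,
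\begin{equation}\label{VW}
V_n(t)\le C_\delta w_n(t)+e_n\quad(0<t\le T),\qquad e_n\ge0,\quad\|e_n\|_{L^1(B_r)}\le\delta,
\end{equation}
with $e_n$ independent of $t$.

Testing \eqref{Veq} with $V_n(t)$ gives $\|\nabla V_n(t)\|_{L^2}^2\le2\int V_n(T)\rho_0\,dx$. So the functions $V_n(t)$, $t\le T$, are precompact in $L^2(B_r)$. Also $\int V_n(t)(h_n\wedge1)dx\le t$. Any limit $V$ along $n\to\infty$ and $t\to0$ therefore satisfies $\int_{B_r}Vh^{(1)}dx=0$, so $V=0$. Thus we can fix $a\in(0,T)$ with $\|V_n(a)\|_{L^1(B_r)}\le\delta/2$ for large $n$.

Apply Theorem \ref{harnack} to $f=w_n(a/3)$ on $[a/3,T]$, and then apply $P_{a/3}$ to the result. We get $w_n(s)\le Cw_n(t)+P_{a/3}e$ for $s,t\in[a,T]$. By \eqref{loc} we can arrange that $T\|P_{a/3}e\|_{L^1(B_r)}\le\delta/2$. Integration in $s$ gives \eqref{VW} with $e_n=V_n(a)+TP_{a/3}e$.

\step{3} We turn \eqref{VW} into a pointwise bound. The function $z=V_n-C_\delta w_n$ solves $h_n\partial_tz=\frac12\Delta z+\rho_{0,n}$. It is continuous for $t>0$ because $h_n$ is tame, and $z^+\le t\|\rho_0\|_\infty/\eps_n$. Hence $\bar z=\sup_{0<t\le T}z^+(t,\cdot)$ is continuous, and $\bar z\le e_n$ a.e.

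On a ball $B(x;s)\subset B_r$, compare $z$ with the time-independent function $v$ that solves $-\frac12\Delta v=\|\rho_0\|_\infty$ and equals $\bar z$ on the sphere. The maximum principle bounds $z(T,x)$ by the mean of $\bar z$ over that sphere plus $s^2\|\rho_0\|_\infty$. Averaging over $s<\varrho$, we find that whenever $B(x;\varrho)\subset B_r$,
$$V_n(T,x)-C_\delta w_n(T,x)\le\frac{\delta}{|B_\varrho|}+\varrho^2\|\rho_0\|_\infty .$$
Let $K\subset\{U>0\}$ be compact, with $U\ge4c>0$ on $K$. Take $r$ with $K\subset B_{r-1}$, then $\varrho\le1$ with $\varrho^2\|\rho_0\|_\infty\le c$, and $\delta=c|B_\varrho|$. We obtain $w_n(T)\ge c/C_\delta$ on $K$ for large $n$. By \eqref{fixed}, $h_n$ is uniformly bounded on $K$.

\step{4} The functions $v_{n,k}=\partial_t^kw_n(T)$ are bounded in $H^1_{loc}$ by \eqref{loc}, and $\frac12\Delta v_{n,k}=h_nv_{n,k+1}$. Iterating the interior $W^{2,p}$ estimate, for all $k$ together, bounds each sequence $(v_{n,k})_n$ in $W^{2,p}_{loc}(\{U>0\})$ for every $p<\infty$. Along a subsequence, $v_{n,k}\to v_k$ in $C^{1,\gamma}_{loc}$ on this set, and $v_0>0$ by Step 3.

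On compact subsets of $\{U>0\}$ we have $h_n\to h$ weakly$^*$ and $h_nv_{n,0}\to\rho_1$ in $L^1$. Therefore
$$h=\frac{\rho_1}{v_0}\quad\mbox{a.e.},\qquad\frac12\Delta v_k=\frac{\rho_1}{v_0}\,v_{k+1}\quad(k\ge0).$$
By induction on the Schauder estimates, all the $v_k$ are smooth. So $\eta=v_0/\rho_1$ is smooth and positive.
\end{proof}

\begin{corollary}\label{smoothcor}
Let $d\ge3$ and $T>0$. Let $\rho_0$ be a bounded probability density and $\rho_1$ a smooth positive one. The following are equivalent.

(i) There is a smooth $\eta>0$ on $\R^d$ such that the solution of $dX_t=\sqrt{\eta(X_t)}\,dW_t$, $X_0\sim\rho_0$, does not explode on $[0,T]$ and satisfies $X_T\sim\rho_1$.

(ii) $N*(\rho_0-\rho_1)>0$ everywhere.
\end{corollary}

\begin{proof}
Every solution of $(P_S)$ has occupation density $U=N*(\rho_0-\rho_1)$, which is at most the bounded function $N*\rho_0$. So (ii) implies (H3) by \cite{Rost}, and Theorem \ref{smooth} gives (i).

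Under (i), $\theta_T\ge\zeta_R\wedge(T\min_{\overline{B_R}}\eta)$. Hence $U$ dominates the occupation density, over a fixed time interval, of Brownian motion killed outside $B_R$. For large $R$ that density is locally bounded below in $B_R$ by positive constants. This gives (ii).
\end{proof}

\section{A time-homogeneous Strassen theorem}

Strassen \cite{Strassen} proved that two integrable laws in convex order are the marginals of a martingale coupling. We now let the matrix $q$ be part of the control and look for an autonomous martingale diffusion.
\begin{itemize}
\item[\bf (H4)] $\rho_0,\rho_1$ are locally bounded probability densities with finite first moments, and $\rho_1>0$ a.e. For every $R$ there is $c_R>0$ such that
$$\int\phi\,(\rho_1-\rho_0)\,dx\ge c_R\int_{B_R}\Delta\phi\,dx\quad\mbox{for all smooth convex Lipschitz }\phi .$$
\end{itemize}
We call this inequality \emph{strict convex order}. It holds whenever $\rho_1$ is a Gaussian convolution of a law that dominates $\rho_0$ in convex order. By It\^o's formula, it is necessary if the densities are joined by a martingale diffusion with a smooth positive definite matrix.

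\begin{theorem}\label{strassen}
Under (H4), for every $T>0$ there is a Borel map $\sigma:\R^d\to\R^{d\times d}$, invertible a.e., such that $dX_t=\sigma(X_t)\,dW_t$ has a weak solution on $[0,T]$ that is a martingale, with $X_0\sim\rho_0$ and $X_T\sim\rho_1$. This solution is a time change \eqref{clock} of a driftless diffusion satisfying (H1).
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{kill}
Assume (H1). Let $\rho_0,\rho_1$ be locally bounded probability densities with $\rho_1>0$ a.e.\ and $L^*1=\rho_1-\rho_0$ in the sense of distributions. Suppose that some $C^2$ function $\phi_0\ge0$ tends to infinity at infinity and satisfies $\int(\phi_0\rho_0+(L\phi_0)^+)dx<\infty$. Then $(P_S)$ has a solution whose occupation measure is Lebesgue measure.
\end{lemma}

\begin{proof}
Let $\tau\le\zeta$ be the first time at which $\int_0^s\rho_1(Y_r)dr$ exceeds an independent standard exponential variable. For $0\le f\in C_c(B_R)$, let $v\ge0$ be the $W^{2,p}$ solution, $p>d$, of $\rho_1v-Lv=f$ in $B_R$ with zero boundary values. Then $\E\int_0^{\tau\wedge\zeta_R}f(Y_s)ds=\int v\rho_0\,dx$.

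Test the equation for $L^*1$ with $\Phi(v)$, where $\Phi$ is smooth, convex and zero near $0$. Use $L\Phi(v)\ge\Phi'(v)Lv$ and let $\Phi(s)\to s^+$. We get $\int_{B_R}Lv\,dx\le\int(\rho_1-\rho_0)v\,dx$, that is, $\int v\rho_0\,dx\le\int f\,dx$. Hence $\Gamma_\tau\le dx$.

Dynkin's formula now bounds $\E\phi_0(Y_{\tau\wedge\zeta_R})$ uniformly in $R$, so $\tau<\zeta$ a.s. The law of $Y_\tau$ is $\rho_1\Gamma_\tau\le\rho_1dx$. Both measures have mass one, so they are equal, and $\Gamma_\tau=dx$.
\end{proof}

\begin{lemma}\label{matrix}
Under (H4) there are a matrix $q$ as in (H1) and a smooth convex $\phi_0\ge0$ of superlinear growth such that
$$\tfrac12\partial_{ij}q_{ij}=\rho_1-\rho_0,\qquad\int(\phi_0\rho_0+q:D^2\phi_0)\,dx<\infty .$$
\end{lemma}

\begin{proof}
By the de la Vall\'ee Poussin criterion, choose $\phi_0$ with bounded Hessian and $\int\phi_0(\rho_0+\rho_1)dx<\infty$. Let $\varphi_\delta$ be a radial mollifier supported in $B_\delta$.

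\step{1} We first find a measure-valued solution. Summing small multiples of cut-off functions, we obtain from (H4) a positive Schwartz function $c$ such that $f=\rho_1-\rho_0-\Delta c$ satisfies $\int f\phi\,dx\ge0$ for all convex Lipschitz $\phi$. By Strassen's theorem there is a martingale coupling $\Pi$ of $f^-dx$ and $f^+dx$. Define the nonnegative matrix measure
$$M=\int\!\!\int_0^1(1-t)\,(y-x)\otimes(y-x)\,\delta_{x+t(y-x)}\,dt\,\Pi(dx,dy).$$
Taylor's formula gives $\int D^2\phi:dM=\int f\phi\,dx$ for $\phi=\langle x\rangle$ and for $\phi=\phi_0$. The first case shows that $M$ is locally finite, and the identity then follows for $\phi\in C_c^\infty$. If $d=1$, then $M''=f$ and we can take $q=2(M+c)$. From now on $d\ge2$.

For $\chi\in C_c^\infty$ and smooth $\psi$ we have
\begin{equation}\label{cut}
\int\chi D^2\psi:dM=\int\chi f\psi\,dx+g_\chi(\psi),
\end{equation}
where $g_\chi(\psi)=-\int(2\nabla\chi\otimes\nabla\psi+\psi D^2\chi):dM$. In particular, the left-hand side is bounded by $C_\chi\|\psi\|_{C^1({\rm supp}\,\chi)}$.

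\step{2} For $j\ge1$ take $\chi_j\in C_c^\infty(B_{j+1};[0,1])$ equal to one on $B_j$. Put $g_j=g_{\chi_j}$ and $S_j=\{j-\frac12\le|x|\le j+\frac32\}$. We claim that, for small $\delta$ and all smooth $\phi$ with $D^2\phi\ge0$ on $S_j$,
\begin{equation}\label{flux}
|g_j(\phi*\varphi_\delta-\phi)|\le C_j\sqrt\delta\int_{S_j}\Delta\phi\,dx .
\end{equation}
By homogeneity we may assume that the integral is at most one. Adding an affine function to $\phi$ changes neither side. The shell $S_j$ is connected, and $|D^2\phi|\le\Delta\phi$ on it. By Poincar\'e's inequality we may therefore assume $\|\phi\|_{L^1(S_j)}\le C$. By local convexity, $\phi$ is then bounded in $C^1$ on compact subsets of the interior of $S_j$.

Fix a cut-off $\chi\ge0$ supported in that interior and equal to one on $\{j\le|x|\le j+1\}$. On its support, $\psi=\phi*\varphi_\delta-\phi$ satisfies $|\psi|\le C\delta$ and $|\nabla\psi|\le C$. We have
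$$2\nabla\psi\otimes\nabla\psi=D^2(\psi^2)-2\psi D^2(\phi*\varphi_\delta)+2\psi D^2\phi,$$
and the last two Hessians are nonnegative there. Applying the bound after \eqref{cut} to $\psi^2$, $\phi*\varphi_\delta$ and $\phi$, we get $\int\chi\,\nabla\psi\otimes\nabla\psi:dM\le C\delta$. The Cauchy--Schwarz inequality gives \eqref{flux}.

\step{3} Choose smooth $c_j$ with $0\le c_j\le2^{-j-2}c$, positive on $S_j$ and supported in $\{j-1\le|x|\le j+2\}$. Choose a small $\delta_j$ with $C_j\sqrt{\delta_j}\le c_j$ on $S_j$, and let $\tilde g_j$ be the smooth function $g_j*\varphi_{\delta_j}$. With $\chi_0=c_0=\tilde g_0=0$, put
$$f_j=(\chi_{j+1}-\chi_j)f+\tilde g_{j+1}-\tilde g_j+\Delta(c_j+c_{j+1}),\qquad j\ge0 .$$
Each $f_j$ is bounded and supported in $K_j=\{j-1\le|x|\le j+3\}$, and $\sum f_j=f+2\Delta\sum c_j$. If $D^2\phi\ge0$ on $K_j$, then \eqref{cut} and \eqref{flux} give
\begin{equation}\label{pos}
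0\le\int f_j\phi\,dx\le\int(\chi_{j+1}-\chi_j)D^2\phi:dM+2\int(c_j+c_{j+1})\Delta\phi\,dx .
\end{equation}
Thus $D^2\phi|_{K_j}\mapsto\int f_j\phi\,dx$ is a well-defined positive functional on a space of continuous symmetric matrix fields that contains the identity matrix. By the M.~Riesz extension theorem, it is represented by a nonnegative matrix measure $M_j$ on $K_j$.

\step{4} By Newton's theorem there is $k_\eps$, supported in $\overline{B_\eps}$, with $\Delta k_\eps=\delta_0-\varphi_\eps$ and $\|k_\eps\|_{L^1}\le C\eps^2$. Here $\delta_0$ is the Dirac mass. Choose $\eps_j<1$ so small that $s_j=f_j*k_{\eps_j}$ satisfies $|s_j|\le2^{-j-3}c$, and that $\int f_j(\phi_0*\varphi_{\eps_j}-\phi_0)dx\le2^{-j}$. Define
$$\tfrac12q=\sum_jM_j*\varphi_{\eps_j}+\Big(c-2\sum_jc_j+\sum_js_j\Big){\rm Id}.$$
The sums are locally finite and each $\Delta s_j$ is bounded, so $q\in C^{1,\gamma}_{loc}$. The bracket lies between $c/4$ and $2c$, so $q$ is positive definite. The double divergence of $\frac12q$ equals $\sum f_j+\Delta c-2\Delta\sum c_j=\rho_1-\rho_0$. Finally, summing \eqref{pos} with $\phi=\phi_0$ shows that $\int q:D^2\phi_0\,dx<\infty$.
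\end{proof}

\begin{proof}[Proof of Theorem \ref{strassen}]
Take $q$ from Lemma \ref{matrix} and $b=0$. Lemma \ref{kill} and Corollary \ref{SDEcor} give a solution $X=X^h$ of \eqref{SDE} with $\Gamma_{\theta_T}=dx$. Put $\sigma=(\eta q)^{1/2}$. Since $\int h\,dx=\E A^h_{\theta_T}\le T$, we have $\eta>0$ a.e. For stopping times $S\le\theta_T\wedge\zeta_R$, Dynkin's formula gives
$$\E\phi_0(Y_S)\le\int(\phi_0\rho_0+L\phi_0)\,dx<\infty .$$
Hence $Y$ stopped at $\theta_T$ is a uniformly integrable martingale, and $X$ is a martingale by optional sampling.
\end{proof}

\section{Final comments}

Theorem \ref{main} has a direct meaning for optimal control. Consider a cost
$$\Psi({\rm Law}(X_T))+\E\int_0^Tf(X_t)\,\eta_t\,dt,\qquad f\ge0 .$$
It depends only on the final law and on $\Gamma_\tau$. Whenever an adapted speed satisfies the hypotheses of Corollary \ref{SDEcor}, some time-independent speed therefore has exactly the same cost, for all $\Psi$ and $f$ at once.
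\vspace{3mm}

Hypothesis (H2) cannot simply be dropped. Let $Y$ be Brownian motion in $d\ge2$, let $\mu=\delta_0$, and let $\nu$ be the average of $\delta_0$ and the law of $Y_1$. A coin toss solves $(P_S)$. However, $\P(\theta_T^h=0)\in\{0,1\}$ by Blumenthal's law, and $Y$ never returns to the origin, so $(P)$ has no solution. We have not treated the case where $d\ge2$, $\mu$ is a Dirac mass and $\nu$ has a density.
\vspace{3mm}

We make no claim about uniqueness of $\eta$ or about its size at infinity. The field of Corollary \ref{smoothcor} is a steady state for the smooth source $u=\eta-\Delta\eta$, but this source need not satisfy the constraint $0\le u\le M_0$ of \cite{AD}. The targets reachable under that constraint remain to be described.

\section{Appendix}

For $d\ge2$, a Radon measure $\kappa$ is a (local) \emph{Kato measure} if
$$\lim_{r\to0}\sup_{x\in B_R}\int_{|x-y|<r}N(x-y)\,\kappa(dy)=0\quad\mbox{for every }R.$$
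For $d=1$, every Radon measure is a Kato measure.

\begin{proposition}\label{kato}
Let $\lambda$ be a finite measure that charges no polar set. There are increasing compact sets $F_n\subset B_n$ such that $\lambda(\R^d\setminus F_n)\to0$ and each $\lambda|_{F_n}$ is a Kato measure. There is also a Kato measure $\kappa\ge\pi\,dx$ with $\lambda\ll\kappa$.
\end{proposition}

\begin{proof}
Only $d\ge2$ needs an argument. The potential $N*\lambda$ is finite outside a polar set, hence $\lambda$-a.e. By Egorov's theorem, $\int_{|x-y|<r}N(x-y)\lambda(dy)\to0$ uniformly on compact sets $F$ of nearly full measure. For any $x$, let $x'$ be a nearest point of $F$. If $y\in F$, then $|x'-y|\le2|x-y|$, so $N(x-y)\le CN(x'-y)$ when $|x-y|<1/4$. Hence $\lambda|_F$ is a Kato measure. Finite unions of such sets, intersected with $\overline{B_{n-1}}$, give the $F_n$. Finally, take $\kappa=\pi\,dx+\sum c_n\lambda|_{F_n}$ with $c_n=2^{-n}(1+\|N*\lambda|_{F_n}\|_\infty)^{-1}$.
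\end{proof}

The following facts are classical.

\begin{proposition}\label{facts}
Assume (H1), and let $\kappa\ge\pi\,dx$ be a Kato measure. Let $g_R>0$ be the Green function of $L$ in $B_R$ with respect to $\pi\,dx$.

(i) For every Kato measure $\lambda$, taking quasi-continuous versions defines a compact map $H^1_0(B_R)\to L^2(B_R,\lambda)$. In particular $\lambda\in H^{-1}(B_R)$.

(ii) There is a continuous additive functional $\Lambda$ of $Y$ on $[0,\zeta)$, with $d\Lambda_s\ge ds$, such that $G_Rf(x)=\int g_R(x,y)f(y)\,\kappa(dy)$ for bounded Borel $f$.

(iii) $G_Rf\in C(\overline{B_R})\cap H_0^1(B_R)$ and $\cE(G_Rf,\phi)=\int f\phi\,d\kappa$ for $\phi\in H^1_0(B_R)$. Moreover, $G_R$ sends weakly$^*$ convergent sequences in $L^\infty(\kappa)$ to uniformly convergent ones.

(iv) For every Borel set $Z$ and $\kappa$-a.e.\ $x\in Z$, $\P_x$-a.s.\ we have $\int_0^s\one_Z(Y_r)\,d\Lambda_r>0$ for all $s\in(0,\zeta)$.

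(v) Either $Y$ is transient, and $|Y_s|\to\infty$ a.s.\ as $s\uparrow\zeta$, or it is recurrent, and it spends an infinite time in every ball a.s.
\end{proposition}

Part (i) follows from Rellich's theorem and the infinitesimal form bound for Kato measures \cite{SV}. The Green function is continuous off the diagonal and bounded by $C_R(1+N(x-y))$; for $d=1$ it is bounded and continuous. The Kato condition therefore makes $x\mapsto g_R(x,\cdot)\in L^1(\kappa)$ continuous on $\overline{B_R}$. Together with (i) and the Lax--Milgram lemma, this gives (iii). Part (ii) is the representation of continuous potentials by additive functionals \cite[Chapters IV and VI]{BG}. Part (iv) expresses that a continuous additive functional is carried by its fine support \cite[Chapter V]{BG}. For (v) see \cite[Chapters 2 and 4]{Pinsky}.

\end{document}
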